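# On a Short Proof of Posterior Concentration for Linear Non-Gaussian Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kim, Kim, and Yang stated concentration bounds for the posterior distribution and the maximum a posteriori (MAP) estimator of a linear system with strongly log-concave disturbances. We derive both bounds from one inequality: outside a ball around the true parameter, halving the parameter error lowers the posterior potential by an amount proportional to the number of rollouts. The only probabilistic limit theorem used is the law of large numbers. Under the original assumptions, the proof also gives almost sure convergence and exponential decay of the posterior tail. An example shows that it covers disturbances with infinite Fisher information.**

## I. Introduction

Estimating a model from input and state data is a basic step in control design [1]. For linear systems, least squares estimation is well understood, both from a single trajectory [2] and from many [3], [4]. When the disturbance density is known but non-Gaussian, a Bayesian method can exploit that knowledge, although its posterior generally has no closed form.

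Kim, Kim, and Yang [5] study such a method, which gathers independent rollouts by cycling through a few state-feedback gains. Their main theorem asserts that a posterior sample and the MAP estimator both concentrate at the true parameter. The proof passes through the maximum likelihood estimator (MLE) and invokes three substantial results: the Bernstein–von Mises theorem, the asymptotic normality of the MLE [6], and a moment bound for strongly log-concave distributions [7].

Several general results are closely related. Doob's theorem [8] gives posterior consistency, but only for almost every parameter. Convexity replaces the classical smoothness conditions in [9] for minimizers, in [10] for posterior concentration, and recently in [11] for the Bernstein–von Mises theorem. However, these arguments need a finite limit of the normalized log-likelihood ratio. Another line of work bounds posterior moments through the Langevin diffusion [7], [12] and has been extended to linear systems [13]. It requires an upper bound on curvature. Neither condition follows from the assumptions of [5].

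In this paper, we give a direct proof under those assumptions alone. The key step is to compare the posterior density at a point $\theta$ with its value at the midpoint of $\theta$ and the true parameter. If $\theta$ lies outside a given ball around the true parameter, the density at the midpoint is exponentially larger. Hence $\theta$ is not the MAP estimator, and a change of variables bounds the total mass of all such points.

The ingredients are classical. Weighing curvature against the gradient at the true parameter is standard in convex estimation and also underlies [7]. The curvature bound, which we rederive in one line, is [5, Lemma 1]. Rescaling a log-concave density to bound its tail is a familiar device in convex geometry (see, e.g., [14], [15]). Our contribution is to center this rescaling at the true parameter, which settles both claims of [5] at once.

## II. Preliminaries

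### A. System and Disturbances

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t=\Theta_*^\top z_t+w_t, \tag{1}$$

with state $x_t\in\mathbb{R}^n$, input $u_t\in\mathbb{R}^m$, and i.i.d. disturbances $w_t$. Here $d:=n+m$, $z_t:=(x_t,u_t)\in\mathbb{R}^d$, and $\Theta_*:=[A\;\,B]^\top\in\mathbb{R}^{d\times n}$ is arbitrary and fixed.

We identify a matrix $\Theta$ with its vectorization $\theta\in\mathbb{R}^{dn}$. Thus, for matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. We write $B_r^c(\theta_*):=\{\theta:|\theta-\theta_*|>r\}$. Assumptions 1–3 below are those of [5].

*Assumption 1:* The disturbance has mean zero, covariance $W\succ0$, and a known twice differentiable density $p_w=e^{-V}$ with $\nabla^2V\succeq\underline{m}I_n$ for some $\underline{m}>0$.

### B. Data and Posterior

Let $L:=\lceil d/n\rceil$ and fix gains $K_1,\dots,K_L\in\mathbb{R}^{m\times n}$. A *rollout* starts from $x_1=0$, applies $u_t=K_ix_t$ when $t\equiv i\pmod L$, and ends at time $T$. Let $P_\theta$ be the law of one rollout when the system parameter is $\theta$.

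*Assumption 2:* The gains satisfy

$$\tilde\lambda_{\min}:=\lambda_{\min}\left(\sum_{i=1}^L\begin{bmatrix}I_n\\K_i\end{bmatrix}W\begin{bmatrix}I_n\\K_i\end{bmatrix}^\top\right)>0.$$

*Assumption 3:* The map $\theta\mapsto P_\theta$ is injective.

The data $X$ are the first $N$ members of a sequence of independent rollouts of (1), indexed by $\ell$. Under the prior $\mathcal{N}(0,\lambda^{-1}I_{dn})$ with $\lambda>0$, the posterior density is proportional to $e^{-\tilde U}$, where

$$\tilde U(\theta):=\frac\lambda2|\theta|^2+\sum_{\ell=1}^N\sum_{s=1}^{T-1}V\big(x^{(\ell)}_{s+1}-\Theta^\top z^{(\ell)}_s\big). \tag{2}$$

This potential is strongly convex. Therefore $e^{-\tilde U}$ is integrable, and $\tilde U$ has a unique minimizer $\tilde\theta$, the MAP estimator. For a posterior sample $\theta$, the posterior probability is $\Pr(\theta\in\cdot\mid X)$, and $\Pr(\theta\in\cdot)$ is its expectation over the data.

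Our goal is the following statement.

*Theorem 1 ([5, Theorem 2]):* Let Assumptions 1–3 hold and let $\delta,r>0$. Define $T_0:=\eta^{-1}(\delta/(2C))$, where

$$C:=\frac{2^{-dn/2}}{\Gamma(dn/2+1)},\qquad C_1:=\frac{L(L+1)}{\underline{m}\tilde\lambda_{\min}},\qquad \eta(T):=\int_{\sqrt{T/C_1}}^\infty e^{-\rho^2}\rho^{dn-1}\,\mathrm{d}\rho.$$

If $T\ge T_0$, then

$$\limsup_{N\to\infty}\Pr\big(\theta\in B_r^c(\theta_*)\big)\le\delta,\qquad \limsup_{N\to\infty}\Pr\big(\tilde\theta\in B_{2r}^c(\theta_*)\big)\le\delta. \tag{3}$$

We will show that both limits are zero, without using $T_0$.

## III. Concentration via Halving the Error

### A. Two Sample Averages

The proof uses the data only through

$$S_N:=\sum_{\ell=1}^N\sum_{s=1}^{T-1}z_s^{(\ell)}\nabla V(w_s^{(\ell)})^\top,\qquad G_N:=\sum_{\ell=1}^N\sum_{s=1}^{T-1}z_s^{(\ell)}z_s^{(\ell)\top}.$$

Each is a sum of $N$ i.i.d. matrices. Within a rollout, $z_s$ is a linear function of $w_1,\dots,w_{s-1}$, so it is square integrable and independent of $w_s$. In particular, $\bar G:=\mathbb{E}[G_1]$ is finite.

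The first lemma is the classical fact that the score has mean zero. We check that it needs no extra regularity.

*Lemma 1:* Under Assumption 1, $S_1$ is integrable and $\mathbb{E}[S_1]=0$.

*Proof:* By independence and the identity $p_w\nabla V=-\nabla p_w$, it suffices to show that each $\partial_ip_w$ is integrable with integral zero. Strong convexity of $V$ gives $p_w(y)\le Me^{-\underline{m}|y|^2/4}$ for some $M$. Fix the coordinates $y_{-i}$ other than $y_i$. Being log-concave, $y_i\mapsto p_w(y)$ rises from $0$ to its maximum and then falls to $0$. Thus

$$\int_{\mathbb{R}}\partial_ip_w\,\mathrm{d}y_i=0,\qquad \int_{\mathbb{R}}|\partial_ip_w|\,\mathrm{d}y_i=2\max_{y_i}p_w\le2Me^{-\underline{m}|y_{-i}|^2/4}.$$

The claim follows by integrating over $y_{-i}$ and applying Fubini's theorem. ■

*Lemma 2:* Under Assumptions 1 and 3, $\bar G\succ0$.

*Proof:* Otherwise, some $v\ne0$ satisfies $v^\top z_s=0$ almost surely for all $s<T$. Adding $v$ to a column of $\Theta_*$ then leaves every step of (1) unchanged. Two distinct parameters therefore produce the same rollout from the same disturbances, contradicting Assumption 3. ■

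### B. Concentration Property

*Theorem 2:* Suppose that Assumption 1 holds and $\bar G\succ0$. Let $c:=\underline{m}\lambda_{\min}(\bar G)/2$ and fix $r>0$. Then, almost surely, for all sufficiently large $N$,

$$|\tilde\theta-\theta_*|\le r\qquad\text{and}\qquad\Pr\big(\theta\in B_r^c(\theta_*)\mid X\big)\le2^{dn}e^{-cNr^2/8}. \tag{4}$$

*Proof:* By Lemma 1 and the strong law of large numbers, $S_N/N\to0$ and $G_N/N\to\bar G$. Hence, almost surely, for all large $N$,

$$|\lambda\Theta_*-S_N|\le cNr/2,\qquad \underline{m}G_N\succeq cNI_d. \tag{5}$$

Assume (5). Take any $h=\mathrm{vec}(H)$ with $|h|>r$, and set

$$\varphi(\tau):=\tilde U(\theta_*+\tau h)=\frac\lambda2|\theta_*+\tau h|^2+\sum_{\ell,s}V\big(w_s^{(\ell)}-\tau H^\top z_s^{(\ell)}\big).$$

Differentiating and using Assumption 1 and (5), we obtain

$$\varphi'(0)=\langle\lambda\Theta_*-S_N,H\rangle\ge-\tfrac12cN|h|^2,\qquad \varphi''(\tau)\ge\underline{m}\,\mathrm{tr}(H^\top G_NH)\ge cN|h|^2.$$

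Thus $\varphi'(\tau)\ge cN|h|^2(\tau-\tfrac12)$ on $[0,1]$. Integration over $[\tfrac12,1]$ gives

$$\tilde U(\theta_*+h)\ \ge\ \tilde U(\theta_*+h/2)+cNr^2/8\qquad\text{whenever }|h|>r. \tag{6}$$

No such point $\theta_*+h$ can minimize $\tilde U$, which proves the first claim. Moreover, (6) and the substitution $\theta=\theta_*+h/2$ yield

$$\int_{|h|>r}e^{-\tilde U(\theta_*+h)}\,\mathrm{d}h\le e^{-cNr^2/8}\int_{\mathbb{R}^{dn}}e^{-\tilde U(\theta_*+h/2)}\,\mathrm{d}h=2^{dn}e^{-cNr^2/8}\int_{\mathbb{R}^{dn}}e^{-\tilde U(\theta)}\,\mathrm{d}\theta.$$

Dividing by the last integral proves the second claim. ■

*Proof of Theorem 1:* By Lemma 2, Theorem 2 applies. Hence $\Pr(\theta\in B_r^c(\theta_*)\mid X)$ and the indicator of $\{\tilde\theta\in B_{2r}^c(\theta_*)\}$ tend to zero almost surely. Both are bounded by one, so their expectations tend to zero, which gives (3). ■

The proof is now complete. The remarks below describe what else the same argument gives.

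*Remark 1 (Role of the horizon):* For $s\ge2$, the state $x_s$ is the sum of $w_{s-1}$ and an independent vector, so $\mathbb{E}[x_sx_s^\top]\succeq W$. The times $2,\dots,T-1$ contain $\lfloor(T-2)/L\rfloor$ full cycles of the gains. Therefore,

$$\lambda_{\min}(\bar G)\ge\lfloor(T-2)/L\rfloor\,\tilde\lambda_{\min}.$$

This is the counting argument of [5, Theorem 1], adjusted for $x_1=0$. For $T\ge L+2$, it shows that Assumption 2 can replace Assumption 3, and that the exponent in (4) is at least of order $NTr^2$. Stabilizability plays no role.

*Remark 2 (Shrinking balls):* The implication from (5) to (4) is deterministic, so $r$ may depend on $N$. Suppose that the Fisher information $J:=\mathbb{E}|\nabla V(w_1)|^2$ is finite. The summands of $S_N$ are then orthogonal in mean square, so $\mathbb{E}|S_N|^2=NJ\,\mathrm{tr}\,\bar G$. Taking $r=R/\sqrt N$ and applying Chebyshev's inequality to the first condition in (5) gives

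$$\limsup_{N\to\infty}\Pr\big(\sqrt N|\theta-\theta_*|>R\big)\le\frac{4J\,\mathrm{tr}\,\bar G}{c^2R^2}+2^{dn}e^{-cR^2/8}.$$

The same bound holds for $\tilde\theta$ without the last term.

*Remark 3 (Variants of the setting):* If $\theta_*$ or the gains are drawn at random, independently of the disturbances, then conditioning and bounded convergence again give zero limits in (3).

One may also allow $p_w$ to vanish, imposing the Hessian bound only on a convex set $\{p_w>0\}$. Lemma 1 persists because $\nabla p_w=0$ off that set. Inequality (6) is trivial when its left side is infinite. Otherwise, $\varphi$ is finite on $[0,1]$ and the derivation is unchanged.

## IV. Comparison with Existing Arguments

The proof in [5] estimates three distances: from the posterior sample to the MLE, from the MLE to $\theta_*$, and from the posterior sample to the MAP estimator. Each requires its own cited theorem. Inequality (6) replaces all three.

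The shortest alternative known to us uses [10, Theorem 3]. It turns pointwise convergence of the convex normalized potentials into uniform separation outside a ball, and then weighs the tail against the mass near $\theta_*$ in the manner of Schwartz [16]. The MAP estimator needs a further argument about minimizers, as in [9]. Our proof needs neither a limiting potential nor an estimate of the normalizing constant, since the change of variables reproduces that constant exactly.

Avoiding the limiting potential also matters for generality, because Assumption 1 allows it to be infinite.

*Example 1:* Let $n=1$. We construct an even $C^2$ function $F$ with $F''\ge1$, starting from $F(y)=y^2/2$ on $[0,1]$. Given $F$ on $[0,j]$ for an integer $j\ge1$, set

$$b_j:=e^{F(j)}+F'(j)+1>2.$$

On $[j,j+1]$, let $F''$ equal $1$ plus a continuous nonnegative bump supported in $(j,j+1/b_j)$, scaled so that $F'(j+1/b_j)=b_j$. Then $p_w\propto e^{-F}$ satisfies Assumption 1 with $\underline{m}=1$.

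On $[j+1/b_j,\,j+2/b_j]$, we have $F'\ge b_j$ and $F\le F(j)+3$. Each such interval contributes at least $b_je^{-F(j)-3}\ge e^{-3}$ to $\int(F')^2e^{-F}$. Hence the Fisher information is infinite.

Next, fix $a>0$ and let $\epsilon:=\min\{a,1\}/3$. For all large $j$ we have $1/b_j\le\epsilon$. Every $y\in[j-\epsilon,j]$ then satisfies $F(y+a)\ge\epsilon b_j$ and $e^{-F(y)}\ge1/b_j$. Each such interval contributes at least $\epsilon^2$ to $\int F(y+a)e^{-F(y)}\,\mathrm{d}y$. Together with symmetry, this gives $\mathbb{E}[V(w_1+a)]=\infty$ for all $a\ne0$.

Finally, if $\bar G\succ0$ and $\theta\ne\theta_*$, then $(\Theta-\Theta_*)^\top z_s\ne0$ with positive probability for some $s<T$. Since $z_s$ is independent of $w_s$ and $V$ is bounded below, the expected negative log-likelihood of a rollout is infinite at every $\theta\ne\theta_*$.

In this example, the expected potential has no Hessian at $\theta_*$, so the covariance of the normal limits used in [5] is undefined. The finiteness hypotheses of [10] and [11] also fail. Theorem 2 still applies.

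## V. Conclusions

We have proved the concentration theorem of [5], under its stated assumptions, from the law of large numbers and one change of variables. The argument strengthens the conclusion to almost sure convergence with an exponentially small posterior tail. Two natural next questions are (i) explicit bounds on the number of rollouts needed when the Fisher information is infinite, and (ii) an analogue of (5) along a single trajectory, to which the deterministic part of the proof would apply unchanged.
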